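\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tq}{T_{\tau,\mu,\eta}(\Sigma)}

\title{A zero-input proof of quasi-dissipativity\\ for sampled and quantized abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the theorems of Agarwal, Sajja, Antsaklis and Gupta that carry QSR dissipativity between a control system and its abstractions. We give a short proof that the sampled and quantized abstractions of a dissipative system are quasi-dissipative. The hypotheses are theirs: globally Lipschitz dynamics and storage, and a finite $\mathcal L_2$ gain from the input to the derivative of the output, taken over all initial states and piecewise constant inputs. The proof follows the zero-input trajectory, on which the output does not move, so no sampling error of the output has to be estimated. It gives their matrices for every sampling period. It also shows that the change in the matrices can be made arbitrarily small, at the price of a larger additive constant. Their theorem in the opposite direction, from the abstraction to the system, is false with the pointwise precision in which it is stated. We give a counterexample, prove quasi-dissipativity under pointwise precision, and prove dissipativity when the simulation error has uniformly bounded energy.
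\end{abstract}

\noindent\textbf{Key words.} QSR dissipativity, quasi-dissipativity, symbolic model, approximate simulation

\section{Introduction}

A controller that runs in software sees a continuous plant through a sampled and quantized model. It is therefore useful to know which properties pass between a plant and such a model. Dissipativity \cite{willems} is a natural candidate, because it supports stability arguments and behaves well under interconnection.

The loss of passivity under sampling was quantified by Oishi \cite{oishi}, who assumed a finite gain from the input to the derivative of the output. Xia, Antsaklis and Gupta \cite{xia} showed that an excess of passivity or of QSR dissipativity in a model can absorb a small modelling error. Xu, Ozay and Gupta \cite{xu15} extended Oishi's estimate to symbolic models of incrementally stable systems, and later weakened the gain assumption \cite{xu18}. Agarwal, Sajja, Antsaklis and Gupta \cite{asag} treated general quadratic supply rates, using the abstractions of Zamani et al.\ \cite{zamani}. Their main result has two directions. One passes from an abstraction to the system \cite[Theorem 14]{asag}. The other passes from the system to its abstraction, with either the state or the output measured \cite[Theorems 17 and 19]{asag}.

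Our principal contribution is a simpler proof of Theorems 17 and 19 of \cite{asag}. The proofs in \cite{xu15,asag} follow the trajectory driven by the held input. The output moves along it, so the terms of the supply rate are integrated and compared one at a time with their sampled values. We follow the trajectory with \emph{zero} input instead. The gain assumption keeps the output constant there, and the global Lipschitz hypotheses on the dynamics and the storage make the cost of exchanging the two trajectories linear in the input. Any positive quadratic term absorbs a linear one, up to a constant. Both theorems thus follow from a single inequality, Lemma~\ref{lem:key}, and the particular form of their correction terms plays no role.

The additive constant obtained in this way need not become small as the grids are refined. It is not part of the statements in \cite{asag}, but it matters in applications. Proposition~\ref{prop:held} therefore records a condensed form of the held-input argument. It recovers the constant that comes with Theorem 17, and gives a constant of the same kind for Theorem 19 when the sampling period is at most $3$. The main proof does not use it.

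We do not prove Theorem 14 of \cite{asag} as printed, because it is false (Example 1). Its precision is defined pointwise in time, while its proof uses the precision as a bound on the total energy of the error. Theorem~\ref{thm:back} covers both meanings. It gives the full conclusion under the energy bound and quasi-dissipativity under the pointwise bound. Its proof keeps the outline of \cite{asag}, but replaces six separate estimates by one completed square.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} contains two counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\begin{table}[ht]
\centering
\caption{Notation}
\begin{tabular}{|c|l|}\hline
$\|\cdot\|$ & maximum norm\\
$|\cdot|$ & Euclidean norm of a vector, spectral norm of a matrix\\
$A\ge B$ & $A-B$ is positive semidefinite\\
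$\underline\lambda(A)$ & least eigenvalue of the symmetric matrix $A$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{System Description}

A system $\Sigma$ is given by
\[
\dot x=f(x,u),\qquad y=h(x,u),\qquad x\in\R^n,\quad u\in U\subseteq\R^m,\quad y\in\R^m .
\]
As in \cite{asag}, $0\in U$ and $f$ is Lipschitz:
\begin{equation}\label{eq:lip}
\|f(x,u)-f(\tilde x,\tilde u)\|\le K\bigl(\|x-\tilde x\|+\|u-\tilde u\|\bigr).
\end{equation}
Admissible inputs include the piecewise constant ones and are closed under concatenation. Inputs and outputs are locally square integrable. For $u\in U$, we write $\xi(t,x,u)$ for the solution from $x$ under the constant input $u$.

The next hypothesis is Assumption 3 of \cite{asag}. It goes back to \cite{oishi}.

\begin{assumption}\label{ass:gain}
There is $\gamma\ge0$ such that, for every initial state and every piecewise constant input, the output is locally absolutely continuous and
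\[
\int_0^T|\dot y(t)|^2\,dt\le\gamma^2\int_0^T|u(t)|^2\,dt\qquad\text{for all }T\ge0 .
\]
\end{assumption}

We have spelled out two points that \cite{asag} leaves implicit. Its proofs recover $y$ by integrating $\dot y$, and they apply the bound from an arbitrary state of the abstraction. The assumption is strong. In particular it excludes direct feedthrough, as observed in \cite[Remark 5]{xu18}. Proposition~\ref{prop:held} and Example 2 describe what happens if it is imposed for constant inputs only.

\begin{definition}\label{def:abs}
Let $\tau,\mu,\eta>0$ and $r\ge0$. The abstraction $\Tq$ has states $x\in\eta\mathbb Z^n$, inputs $u\in U\cap\mu\mathbb Z^m$, and a transition $x\xrightarrow{u}x'$ whenever
\[
\|x'-\xi(\tau,x,u)\|\le r .
\]
The output $\hat y$ that enters the supply rate depends on what is measured.
\begin{itemize}
\item If the \emph{state is measured}, then $\hat y=h(x,u)$.
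\item If the \emph{output is measured}, then $\hat y\in\mu\mathbb Z^m$ and $\|\hat y-h(x,u)\|\le\mu/2$.
\end{itemize}
Thus $|\hat y-h(x,u)|\le d$, where $d=0$ in the first case and $d=\sqrt m\,\mu/2$ in the second.
\end{definition}

In \cite{asag}, $r=\alpha_1(\theta_1,\tau)+\alpha_2(\theta_2,\tau)+\eta/2$. Here $\alpha_1,\alpha_2$ come from incremental forward completeness, and the parameters are restricted so that the abstraction simulates the sampled system. We allow any $r$ and need none of these restrictions.

\subsection{System Relations}

For two systems $\Sigma_1,\Sigma_2$, write $w_i=(y_i,u_i)$.

\begin{definition}\label{def:match}
Let $a,b\ge0$. We say that $\Sigma_2$ \emph{$(a,b)$-matches} $\Sigma_1$ if each state $x_1$ of $\Sigma_1$ has a partner $x_2$ in $\Sigma_2$ with the following property. For every $T\ge0$ and every trajectory of $\Sigma_1$ on $[0,T]$ from $x_1$, some trajectory of $\Sigma_2$ from $x_2$ satisfies
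\[
\int_0^T|w_1-w_2|^2\,dt\le a+bT .
\]
\end{definition}

In continuous time, \cite{asag} uses an approximate input-output simulation of precision $(\epsilon_u,\epsilon_y)$ to pair trajectories so that $\|u_1-u_2\|\le\epsilon_u$ and $\|y_1-y_2\|\le\epsilon_y$. This \emph{pointwise precision} gives $a=0$ and $b=m(\epsilon_u^2+\epsilon_y^2)$. The estimates in the proof of \cite[Theorem 14]{asag} then treat $\epsilon_u$ and $\epsilon_y$ as bounds on $\int_0^T|u_1-u_2|^2dt$ and $\int_0^T|y_1-y_2|^2dt$ for all $T$. This \emph{energy precision} gives $a=\epsilon_u+\epsilon_y$ and $b=0$.

\subsection{Dissipativity}

Matrices $(Q,S,R)$, with $Q$ and $R$ symmetric, define the supply rate
\[
\omega(u,y)=y^TQy+2y^TSu+u^TRu=w^TMw,\qquad
M=\begin{bmatrix}Q&S\\S^T&R\end{bmatrix},\quad w=(y,u).
\]

\begin{definition}
The system $\Sigma$ is \emph{quasi-dissipative} with matrices $(Q,S,R)$ and \emph{offset} $\beta\ge0$ if there is a storage function $V\ge0$ such that
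\[
V(x(T))-V(x(0))\le\int_0^T\bigl(\omega(u,y)+\beta\bigr)\,dt
\]
on every trajectory. It is \emph{dissipative} if $\beta=0$ is possible. For $\Tq$, the requirement is that some function $W\ge0$ satisfy $W(x')-W(x)\le\omega(u,\hat y)+\beta$ on every transition.
\end{definition}

These properties persist when $Q$ and $R$ are increased.

\section{Dissipativity of systems and of their abstractions}\label{sec:main}

\subsection{From a dissipative abstraction to the system}

Let $(Q_i,S_i,R_i)$ define $\omega_i$ and $M_i$ for $i=1,2$. The matrix condition of \cite[Theorem 14]{asag} is that, for some $\zeta_1,\dots,\zeta_4>0$,
\begin{equation}\label{eq:zeta}
\underline\lambda(Q_1-Q_2)\ge\zeta_1|Q_1|^2+\zeta_3,\qquad
\underline\lambda(R_1-R_2)\ge\zeta_2|S_1|^2+\zeta_4|R_1|^2,\qquad S_1=S_2 .
\end{equation}

\begin{theorem}\label{thm:back}
Let $\Sigma_2$ be dissipative with matrices $(Q_2,S_2,R_2)$, and let it $(a,b)$-match $\Sigma_1$. Suppose that
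\begin{equation}\label{eq:square}
M_1-M_2\ge\delta M_1^2\qquad\text{for some }\delta>0,
\end{equation}
which is true whenever \eqref{eq:zeta} holds. Then $\Sigma_1$ is quasi-dissipative with matrices $(Q_1,S_1,R_1)$ and offset $(\delta^{-1}+|M_1|)\,b$. In particular, $\Sigma_1$ is dissipative under energy precision and quasi-dissipative under pointwise precision.
\end{theorem}

\subsection{From a dissipative system to its abstraction}\label{sec:forward}

In this subsection $\Sigma$ is dissipative with matrices $(Q,S,R)$ and a storage function $V$ such that
\begin{equation}\label{eq:V}
V(x)-V(\tilde x)\le L\|x-\tilde x\|\qquad\text{for all }x,\tilde x\in\R^n,
\end{equation}
as in \cite[Theorems 17 and 19]{asag}. We put $q=|Q|$ and $s=|S|$. We call the situation \emph{degenerate} if $\gamma=0$ or $q=s=0$.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass:gain}, for all $x\in\R^n$, $u\in U$ and $\tau>0$,
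\begin{equation}\label{eq:key}
V(\xi(\tau,x,u))-V(x)\le\tau\bigl(\omega(u,h(x,u))+C|u|\bigr),
\qquad C=L\Bigl(K+\frac{e^{K\tau}-1}{\tau}\Bigr).
\end{equation}
In the degenerate situation, \eqref{eq:key} holds with $C=0$.
\end{lemma}

\subsubsection{The state is measured}

\begin{theorem}\label{thm:state}
Let Assumption~\ref{ass:gain} hold and let the state be measured. Then $\Tq$ is quasi-dissipative with storage $V/\tau$ and matrices
\[
(Q,\ S,\ R+\delta I)
\]
for every $\delta>0$, and also for $\delta=0$ in the degenerate situation. In particular, it is quasi-dissipative with any matrices $(Q',S,R')$ such that
\begin{equation}\label{eq:17}
Q'\ge Q+\tau q(\tau\gamma+1)I,\qquad
R'\ge R+\bigl(\tau\gamma s+\tau\gamma q(\tau^2\gamma+\tau+\gamma)\bigr)I .
\end{equation}
\end{theorem}

The last assertion is \cite[Theorem 17]{asag}.

\subsubsection{The output is measured}

\begin{theorem}\label{thm:output}
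Let Assumption~\ref{ass:gain} hold and let the output be measured. Then $\Tq$ is quasi-dissipative with storage $V/\tau$ and matrices
\[
\bigl(Q+\lambda qI,\ S,\ R+(\delta+\lambda s^2)I\bigr)
\]
for every $\lambda>0$ and every $\delta$ allowed in Theorem~\ref{thm:state}. In particular, it is quasi-dissipative with any matrices $(Q',S,R')$ such that
\begin{equation}\label{eq:19}
\begin{aligned}
Q'&\ge Q+\tau q(\tau\gamma+1)I+\bigl|Q+\tau q(\tau\gamma+1)I\bigr|^2I,\\
R'&\ge R+\bigl(\tau\gamma q(\tau^2\gamma+\tau+\gamma)+s^2+\gamma\sqrt{m\tau}\,\mu+\gamma^2\tau\bigr)I .
\end{aligned}
\end{equation}
\end{theorem}

The last assertion is \cite[Theorem 19]{asag}.

\subsubsection{Offsets, and a weaker gain assumption}

The offsets in the last two theorems contain the term $C^2/(4\delta)$. The held-input method of \cite{oishi,xu15} avoids this term and needs less from Assumption~\ref{ass:gain}.

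\begin{proposition}\label{prop:held}
Suppose only that Assumption~\ref{ass:gain} holds for constant inputs, from initial states in $\eta\mathbb Z^n$.
\begin{enumerate}
\item[(i)] If the state is measured, then $\Tq$ is quasi-dissipative with the matrices \eqref{eq:17} and offset $Lr/\tau$.
\item[(ii)] If the output is measured and $\tau\le3$, then $\Tq$ is quasi-dissipative with the matrices \eqref{eq:19} and offset $Lr/\tau+(4+2q+2q/\tau)d^2$.
\end{enumerate}
\end{proposition}

\begin{remark}
The proof of \cite[Theorem 19]{asag} bounds the motion of the output over one period by $\gamma\sqrt\tau\,|u|$, whereas the gain assumption gives $\gamma\tau|u|$. That proof therefore does not reach large $\tau$. Example 2 shows that it cannot be repaired by using the gain assumption for constant inputs alone. Theorem~\ref{thm:output} holds for every $\tau>0$.
\end{remark}

\section{Examples}\label{sec:examples}

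\noindent\textbf{Example 1.} We show that pointwise precision does not transfer dissipativity, however small the error is. Fix $\epsilon>0$, and let $\operatorname{sat}(u)$ be the point of $[-\epsilon/2,\epsilon/2]$ nearest to $u\in\R$. Let both systems have the dynamics $\dot x=-x$, with outputs
\[
y_1=u-2\operatorname{sat}(u),\qquad y_2=u .
\]
Pairing equal states and equal inputs is an approximate input-output simulation with zero input error and output error at most $\epsilon$. The system $\Sigma_2$ is dissipative with matrices $(-\frac12,\frac12,-\frac12)$, since its supply $-\frac12(y_2-u)^2$ vanishes. The matrices $(Q_1,S_1,R_1)=(-\frac14,\frac12,-\frac14)$ satisfy \eqref{eq:zeta} with every $\zeta_i=\frac18$.

The input $u\equiv\epsilon/2$ gives $y_1\equiv-\epsilon/2$ and $\omega_1\equiv-3\epsilon^2/8$. A storage function for $\Sigma_1$ would satisfy
\[
0\le V(x(T))\le V(x(0))-\tfrac38\epsilon^2T\qquad\text{for all }T,
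\]
which is impossible. Hence \cite[Theorem 14]{asag} fails as printed. Since $uy_1\equiv-\epsilon^2/4$, the system $\Sigma_1$ is not passive with any nonnegative indices, and \cite[Corollary 15]{asag} fails too.

\medskip
\noindent\textbf{Example 2.} We show that Proposition~\ref{prop:held}(ii) needs some bound on $\tau$. Take $\tau=100$, $\gamma=2\pi/100$, $\mu=0.1$, $U=[0,\infty)$ and $(Q,S,R)=(10^{-5},1,0)$. On $\R^2$ put $\varphi=(1+|x|^2)^{1/4}$ and $c=x_1/\varphi^2\in[-1,1]$, and consider
\[
\dot x=\gamma(-x_2,x_1),\qquad y=c\min(u,\varphi)+1000\,|u-\varphi| .
\]
The flow is a rotation of period $\tau$. The output map is Lipschitz, because $\varphi\ge1$ is Lipschitz and $|\nabla c|\le\varphi^{-2}$. Since $\varphi$ is conserved, $|\dot y|\le\gamma u$ under a constant input.

The Lipschitz function $V=(2/\gamma)(|x|+x_2)\ge0$ has $\dot V=2c\varphi^2$. With $v=u/\varphi$,
\[
uy-c\varphi^2=\varphi^2\bigl[c\,(v\min(v,1)-1)+1000\,v|v-1|\bigr].
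\]
For $v\ge\frac12$ the bracket is nonnegative, because $|v\min(v,1)-1|\le2|v-1|$. For $v<\frac12$ the bracket is at least $-1$, while $y\ge499\varphi$ gives $Qy^2\ge2\varphi^2$. In both cases $\dot V\le Qy^2+2uy$, so the system is dissipative.

Equality in \eqref{eq:19} gives $Q'<0.01$ and $R'<1.6$. Let $x=(-k\eta,0)$ with $k\to\infty$, and choose a grid input with $|u-\varphi|\le\mu$. Then $x\xrightarrow{u}x$ is a transition and $\hat y=-\varphi+o(\varphi)$. The supply on this loop is
\[
Q'\hat y^2+2\hat yu+R'u^2=\bigl(Q'-2+R'+o(1)\bigr)\varphi^2\longrightarrow-\infty .
\]
No storage function changes along a loop, so no finite offset is possible.

\section{Conclusion}\label{sec:conclusion}

With globally Lipschitz dynamics and storage, and under Assumption~\ref{ass:gain}, sampling perturbs the dissipation inequality only by a term linear in the input. This fact yields both theorems of \cite{asag} on the quasi-dissipativity of abstractions. In the opposite direction, under \eqref{eq:square}, an error of bounded energy preserves dissipativity, while a pointwise bounded error in general gives only quasi-dissipativity. We have not treated the feedback composition theorem of \cite{asag}, which is deduced there from Theorem 14. Nor does our argument cover the weaker gain assumption of \cite{xu18}, under which the output may move when the input is zero.

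\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:back}}

Put $e=w_1-w_2$ and $c=\delta^{-1}+|M_1|$. By \eqref{eq:square} and completion of the square,
\begin{equation}\label{eq:pert}
w_1^TM_1w_1-w_2^TM_2w_2\ \ge\ \delta|M_1w_2|^2+2e^TM_1w_2+e^TM_1e\ \ge\ -c|e|^2 .
\end{equation}
Following Willems \cite{willems}, let $V_1(x_1)$ be the supremum of $-\int_0^T(\omega_1+cb)\,dt$ over all $T\ge0$ and all trajectories of $\Sigma_1$ from $x_1$. Taking $T=0$ shows that $V_1\ge0$. Let $V_2$ be a storage function of $\Sigma_2$ and let $x_2$ be the partner of $x_1$. By \eqref{eq:pert} and Definition~\ref{def:match},
\[
-\int_0^T(\omega_1+cb)\,dt\le ca-\int_0^T\omega_2\,dt\le ca+V_2(x_2),
\]
so $V_1$ is finite. Concatenating trajectories gives $V_1(x(0))\ge-\int_0^T(\omega_1+cb)\,dt+V_1(x(T))$, which is the required inequality.

Finally, \eqref{eq:zeta} implies \eqref{eq:square} for small $\delta$, because
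\begin{align*}
w^T(M_1-M_2)w&\ge\zeta_3|y|^2+\bigl(\zeta_2|S_1|^2+\zeta_4|R_1|^2\bigr)|u|^2,\\
|M_1w|^2&\le2\bigl(|Q_1|^2+|S_1|^2\bigr)|y|^2+2\bigl(|S_1|^2+|R_1|^2\bigr)|u|^2. \tag*{$\square$}
\end{align*}

\subsection*{Proof of Lemma~\ref{lem:key}}

Put $y=h(x,u)$. In the degenerate situation the supply equals $\omega(u,y)$ all along $\xi(\cdot,x,u)$, since either the output is constant or the supply does not depend on it. Then \eqref{eq:key} with $C=0$ is the dissipation inequality itself.

In general, let $z(t)=\xi(t,x,0)$, which exists for all real $t$ by \eqref{eq:lip}. Fix $t\ge0$. Start at $z(-1)$, apply the input $0$ for the time $t+1$, and then switch to $u$. By Assumption~\ref{ass:gain}, the output is constant before the switch and continuous at it. Hence $h(z(t),u)=h(z(-1),0)$. The right side does not depend on $t$, so
\begin{equation}\label{eq:frozen}
h(z(t),u)=y\qquad\text{for all }t\ge0 .
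\end{equation}

Let $DV(p;v)=\limsup_{\varepsilon\downarrow0}\bigl(V(p+\varepsilon v)-V(p)\bigr)/\varepsilon$ be the upper Dini derivative. By \eqref{eq:V}, it is $L$-Lipschitz in $v$, and it equals the upper right derivative of $V$ along any curve that leaves $p$ with velocity $v$. Dissipativity under the constant input $u$, whose output is continuous, therefore gives $DV(p;f(p,u))\le\omega(u,h(p,u))$ for every $p$. At $p=z(t)$, \eqref{eq:lip} and \eqref{eq:frozen} yield
\[
DV(p;f(p,0))\le DV(p;f(p,u))+LK|u|\le\omega(u,y)+LK|u| .
\]
The function $V\circ z$ is Lipschitz on $[0,\tau]$, so we may integrate:
\[
V(z(\tau))-V(x)\le\tau\bigl(\omega(u,y)+LK|u|\bigr).
\]
Gr\"onwall's inequality gives $\|\xi(\tau,x,u)-z(\tau)\|\le(e^{K\tau}-1)|u|$, and \eqref{eq:key} follows from \eqref{eq:V}. \qed

\subsection*{Proof of Theorem~\ref{thm:state}}

For a transition $x\xrightarrow{u}x'$ we have $V(x')\le V(\xi(\tau,x,u))+Lr$. Since $C|u|\le\delta|u|^2+C^2/(4\delta)$, Lemma~\ref{lem:key} gives
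\begin{equation}\label{eq:step}
\frac{V(x')-V(x)}{\tau}\le\omega(u,h(x,u))+\delta|u|^2+\frac{Lr}{\tau}+\frac{C^2}{4\delta}.
\end{equation}
In the degenerate situation both terms involving $\delta$ may be omitted. For \eqref{eq:17}, take $\delta=\tau\gamma s+\tau\gamma q(\tau^2\gamma+\tau+\gamma)$, which vanishes only in that situation. \qed

\subsection*{Proof of Theorem~\ref{thm:output}}

For any $e\in\R^m$ and $\lambda>0$, expanding $\omega$ and using $2|\hat y||e|\le\lambda|\hat y|^2+|e|^2/\lambda$ gives
\begin{equation}\label{eq:expand}
\omega(u,\hat y+e)\le\omega(u,\hat y)+\lambda q|\hat y|^2+2s|u||e|+q(1+1/\lambda)|e|^2 .
\end{equation}
Take $e=h(x,u)-\hat y$, so that $|e|\le d$ and $2s|u||e|\le\lambda s^2|u|^2+d^2/\lambda$. The transitions are the same as in Theorem~\ref{thm:state}, so substitution in \eqref{eq:step} proves the first assertion. For \eqref{eq:19}, take $\lambda=\min(1,\tau)$ and $\delta=\gamma^2\tau$. \qed

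\subsection*{Proof of Proposition~\ref{prop:held}}

Fix a transition $x\xrightarrow{u}x'$ and put $e(t)=h(\xi(t,x,u),u)-\hat y$. The Cauchy--Schwarz inequality and the gain bound on $[0,t]$ give $|e(t)|\le\gamma t|u|+d$. This is the estimate of \cite[Appendix II]{xu15}, with $t$ in place of $\tau$. Over $[0,\tau]$, the mean of $|e|$ is thus at most $\frac12\gamma\tau|u|+d$, and the mean of $|e|^2$ is at most $\frac23\gamma^2\tau^2|u|^2+2d^2$. Average \eqref{eq:expand} with $\lambda=\tau$, and use dissipativity and \eqref{eq:V}:
\begin{align*}
\frac{V(x')-V(x)}{\tau}\le{}&\omega(u,\hat y)+\tau q|\hat y|^2+\Bigl(\tau\gamma s+\tfrac23q\gamma^2\tau(1+\tau)\Bigr)|u|^2\\
&+2sd|u|+2q(1+1/\tau)d^2+\frac{Lr}{\tau}.
\end{align*}
Since $\frac23(1+\tau)\le1+\tau^2$, we have $\frac23q\gamma^2\tau(1+\tau)\le\tau\gamma q(\tau^2\gamma+\tau+\gamma)$. With $d=0$ this proves (i). For (ii), use also $\tau\gamma s\le\gamma^2\tau+\frac{\tau}{4}s^2\le\gamma^2\tau+\frac34s^2$ and $2sd|u|\le\frac14s^2|u|^2+4d^2$. \qed

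\end{document}
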